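\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theproposition}{S.\arabic{proposition}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Spatial extremes of convex Gibbs fields: scaling indices above one half and an area law for joint tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
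\maketitle

\begin{abstract}
The scaling index $\beta$ of a random field measures how fast its excursion sets shrink as the threshold rises. The standard smooth models with a finite index have $\beta=0$ or $\beta=1/2$. Estimates for precipitation are much larger, and this has been read as a sign of fast joint tail decay. We study stationary planar Gibbs fields, defined as infinite-volume limits of Whittle--Mat\'ern fields of integer order $\alpha\ge4$ reweighted by an even convex potential $V$. The potential is superquadratic and satisfies a von Mises condition. For these twice differentiable fields we prove that the rescaled conditional excursion set converges to a random disc, that the scaling function at threshold $u$ is a multiple of $\sqrt{V(u)}$, and that $\beta$ is an explicit function of $\alpha$ and the growth of $V$. Every regularly varying function of index $\beta>1/2$ is, asymptotically, the scaling function of such a field. We then prove an area law: the log-probability of an exceedance throughout a compact region of positive area is asymptotically proportional to the area times the squared scaling function. We also find the exact tail of the maximum over the region. For potentials steeper than every power, both quantities are given by the perimeter--area ratio of the excursion set, with no free constant. In contrast, exceedances at finitely many sites decay at the logarithmic rate of independent variables, whatever the value of $\beta$.
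\end{abstract}

\section{Introduction}

\subsection{Background on excursion sets and their scaling index}

Environmental extremes tend to cover less ground as they become more severe. Excursion sets give a direct way to quantify this. Let $X$ be a stationary random field on $\R^2$, let $u_p$ be its marginal $p$-quantile, and put
\[
E^X_p=\{s\in\R^2: X(s)\ge u_p\}.
\]
We write $E_p^X(0)$ for this set conditioned to contain the origin. The lower extremal range $R^{(p)}_0$ is the distance from the origin to the complement of $E_p^X(0)$. Let $C_1^*(E_p^X)$ be half the mean boundary length of $E_p^X$ per unit area, and let $C_2^*(E_p^X)=1-p$ be its area fraction.

Building on Cotsakis et al.\ (2024, 2025), Campbell, Di Bernardino and Opitz (2026) work under two assumptions.
\begin{enumerate}[label=($\mathcal A$\arabic*),start=0]
\item $X$ is stationary with $C^2$ paths and a continuous marginal law. Its gradient and Hessian have non-degenerate laws, and each fixed level is almost surely a regular value.
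\item For some \emph{scaling function} $\sigma$, the set $\sigma(p)E_p^X(0)$ and the closure of its complement converge jointly in law in the Fell topology as $p\to1$, and the limit set is non-degenerate.
\end{enumerate}
If $x\mapsto\sigma(1-e^{-x})$ is regularly varying, its index $\beta$ is the \emph{scaling index}. A related rescaling underlies the domain-scaled regular variation of Strokorb et al.\ (2026).

Campbell et al.\ (2026) compute $\sigma$ for a catalogue of models. Every smooth model in it that has a finite index has $\beta=0$ or $\beta=1/2$. Their estimates for French precipitation lie between $0.88$ and $1.65$, and they interpret these values as evidence of unusually fast tail decay. This raises two questions.

The first is what mechanism gives a smooth field an index above $1/2$. Rough Gaussian fields have such indices by the scaling of Pickands (1969), and Campbell et al.\ (2026) find $\beta=1$ for a discontinuous shot noise, but these fields violate ($\mathcal A$0). The second is what $\sigma$ says about joint tails. It describes the field at distances tending to zero, whereas risk concerns regions of fixed size. Proposition~1 of Campbell et al.\ (2026) deduces asymptotic independence from $\sigma\to\infty$ under a confinement condition, but gives no rate.

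We answer both questions for a nonparametric class of fields with local interactions. Sharp descriptions of high excursions are classical for smooth Gaussian fields (Adler, 1981). They are also known for $\chi^2$, $t$ and $F$ fields (Cao, 1999) and for heavy-tailed infinitely divisible fields (Adler et al., 2013). Cheng et al.\ (2026) and Cheng (2027) give second-order refinements for the Gaussian and Gaussian-related families. All these results use an explicit representation of the field. For the fields below there is no formula even for the marginal law, and we know of no earlier description of their high excursion sets.

\subsection{Gibbs fields with a convex potential}

Fix an integer $\alpha\ge4$ and put $\nu=\alpha-1$. On the torus $\T_N=\R^2/N\mathbb Z^2$, let $\gamma_N$ be the centred Gaussian law with covariance operator $(1-\Delta)^{-\alpha}$. This is the periodic Whittle--Mat\'ern field of smoothness $\nu$, a standard Markov model in spatial statistics (Lindgren et al., 2011). Its Cameron--Martin norm is
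\begin{equation}\label{eq:CM}
\|v\|^2=\sum_{j=0}^{\alpha}\binom{\alpha}{j}\int|\nabla^jv|^2,
\end{equation}
where $|\nabla^jv|$ is the Euclidean norm of the tensor of $j$th derivatives. We add a pointwise potential to this energy.
\begin{enumerate}[label=($\mathcal V$)]
\item The function $V:\R\to[0,\infty]$ is even and convex, with $V(0)=0$. It is finite exactly on $(-u_*,u_*)$, where $0<u_*\le\infty$. It is $C^2$ near $u_*$, and as $u\uparrow u_*$,
\[
V(u)\to\infty,\qquad (V/V')'(u)\to\xi\in(-1,1/2).
\]
\end{enumerate}
The last limit is the von Mises condition for the tail $1/V$, and it has the usual three types. The case $\xi>0$ covers growth like $|u|^{1/\xi}$, the case $\xi=0$ covers exponential growth, and the case $\xi<0$ covers blow-up like $(u_*-u)^{1/\xi}$. The excluded value $\xi=1/2$ corresponds to quadratic potentials, which leave the field Gaussian.

\begin{definition}[Gibbs field]\label{def:gibbs}
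Let $\mu_N$ be the probability measure
\[
\mu_N(d\phi)\propto\exp\Big\{-\int_{\T_N}V(\phi(s))\,ds\Big\}\,\gamma_N(d\phi).
\]
A \emph{Gibbs field} of order $\alpha$ with potential $V$ is a random field whose law is a weak limit point of $(\mu_N)$ as $N\to\infty$. The topology on $C^2(\R^2)$ is that of locally uniform convergence of derivatives up to order two.
\end{definition}

Limit points exist by Lemma~\ref{lem:comp}. Our results hold for each of them, so uniqueness of the limit is not needed.

\subsection{Structure of the paper}

Section~\ref{sec:main} identifies the scaling function, relates it to joint tails and gives examples. Section~\ref{sec:concl} discusses the scope of the results. The proofs are in the Supplementary Material, which follows the conclusion.

\section{Extremal spatial dependence of Gibbs fields}\label{sec:main}

\subsection{The scaling function and its index}

The first theorem shows that the scaling function can be read off the potential.

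\begin{theorem}\label{thm:scaling}
Let $X$ be a Gibbs field of integer order $\alpha\ge4$ whose potential satisfies \textup{($\mathcal V$)}. Then $X$ satisfies \textup{($\mathcal A$0)}. There is a constant $\kappa=\kappa(\alpha,\xi)\in(0,\infty)$, equal to $1$ when $\xi\le0$, such that the following hold as $p\to1$ with
\begin{equation}\label{eq:sigma}
\sigma(p)=\{2\pi\kappa\,V(u_p)\}^{1/2}.
\end{equation}
\begin{enumerate}[label=\textup{(\roman*)}]
\item Assumption \textup{($\mathcal A$1)} holds. The limit is the closed disc with centre $Z$ and radius $(|Z|^2+2O)^{1/2}$, where $Z$ is standard normal in $\R^2$ and $O$ is an independent unit exponential variable. For every compact neighbourhood $K$ of the origin, $\sigma(p)(E_p^X(0)\cap K)$ converges in law to this disc in Hausdorff distance. Moreover,
\[
\PP\big(\sigma(p)R_0^{(p)}>r\big)\to\int_r^\infty(t-r)e^{-t^2/2}\,dt,\qquad r\ge0.
\]
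\item The perimeter--area ratio satisfies
\[
\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)}\sim\sqrt{\frac{\pi}{8}}\,\sigma(p)=\frac\pi2\sqrt{\kappa V(u_p)} .
\]
\item The function $x\mapsto\sigma(1-e^{-x})$ is regularly varying with index
\begin{equation}\label{eq:beta}
\beta=\frac{\nu+1}{2(\nu+2\xi)}\quad\text{if }\xi\ge0,\qquad\qquad
\beta=\frac{\nu+1}{2\nu(1+\xi)}\quad\text{if }\xi\le0 .
\end{equation}
\end{enumerate}
\end{theorem}

The constant $\kappa$ is defined in \eqref{eq:kappa} through a convex variational problem. Part (i) includes the confinement condition of Campbell et al.\ (2026). The limit shape is that of an isotropic smooth Gaussian field, but it is reached at a different rate.

For fixed $\alpha$, formula \eqref{eq:beta} is a decreasing bijection from $(-1,1/2)$ onto $(1/2,\infty)$. In fact the whole scaling function can be prescribed.

\begin{corollary}\label{cor:real}
Let $\alpha\ge4$ be an integer, and let $f$ be positive and regularly varying at infinity with index $\beta>1/2$. There is a potential satisfying \textup{($\mathcal V$)} for which every Gibbs field of order $\alpha$ has $\sigma(1-e^{-x})\sim f(x)$. In particular, for any $c>0$ and $\beta>1/2$ there is a Gibbs field with
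\[
C_1^*(E_p^X)\sim c\,(1-p)\{-\ln(1-p)\}^{\beta}.
\]
\end{corollary}

\begin{remark}[The mechanism]\label{rem:mech}
Let $U(u)=\int_0^uV$. A peak of height $u$ and width $\ell$ costs about $u^2\ell^{-2\nu}$ in Gaussian energy and about $\ell^2U(u)/u$ in potential energy. Balancing the two gives the width and the cost
\begin{equation}\label{eq:scales}
\ell(u)=\{u^3/U(u)\}^{1/(2\alpha)},\qquad \Lambda(u)=u^2\ell(u)^{-2\nu}=\ell(u)^2U(u)/u .
\end{equation}
A Gaussian peak keeps its width as it rises, and its excursion set shrinks only because the threshold cuts closer to the summit. This gives the exponent $1/2$. Here $\ell(u)\to0$, so the peak itself also collapses, and this gives the excess $\beta-1/2$. Describing rare events by a minimiser of the action is the instanton method of physics (e.g., Falkovich et al., 1996). Rigorous tail bounds for spatial averages of a related Gibbs measure are given by Hairer and Steele (2022). The difficulty here is that perimeters and maxima depend on sub-exponential factors, which the action alone does not determine.
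\end{remark}

\subsection{Joint tail decay over spatial areas}

The second theorem shows that $\sigma$, though defined at vanishing distances, governs both the minimum and the maximum of the field over a fixed region. We write $|K|$ for the area of $K$.

\begin{theorem}\label{thm:tails}
Under the assumptions of Theorem~\ref{thm:scaling}, let $K\subset\R^2$ be compact with $|K|>0$, and let $s_1,\dots,s_n$ be distinct points. As $p\to1$,
\begin{align}
-\ln\PP(K\subset E_p^X)&\sim|K|\,V(u_p)=\frac{|K|\,\sigma(p)^2}{2\pi\kappa},\label{eq:area}\\
\PP\Big(\max_KX>u_p\Big)&\sim\frac{|K|\,\sigma(p)^2}{2\pi}\,(1-p),\label{eq:max}\\
\ln\PP\big(s_1,\dots,s_n\in E_p^X\big)&\sim n\ln(1-p).\label{eq:finite}
\end{align}
\end{theorem}

Thus $\PP(K\subset E_p^X)=\exp[-\{-\ln(1-p)\}^{2\beta+o(1)}]$. Within this class a larger index does mean faster joint tail decay, and the decay beats every power of $1-p$. For a Gaussian Mat\'ern field the same probability is $(1-p)^{c(K)+o(1)}$, where $c(K)$ is a capacity and not an area (Adler et al., 2014; D\k{e}bicki et al., 2026).

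By \eqref{eq:finite}, the coefficient of tail dependence of Ledford and Tawn (1996) equals $1/2$ for every pair of distinct sites, whatever the potential. Pairwise coefficients therefore cannot detect the differences in \eqref{eq:area}, while the perimeter can. For steep potentials all model parameters drop out of this relation.

\begin{corollary}\label{cor:univ}
In the setting of Theorem~\ref{thm:tails}, suppose that $\xi\le0$. Then, as $p\to1$,
\[
-\ln\PP(K\subset E_p^X)\;\sim\;\frac{\PP(\max_KX>u_p)}{1-p}\;\sim\;\frac{4|K|}{\pi^2}\left\{\frac{C_1^*(E_p^X)}{C_2^*(E_p^X)}\right\}^2 .
\]
\end{corollary}

\subsection{Examples}

Table~\ref{tab} lists one family of each type. The quartic Ginzburg--Landau potential with $\alpha=4$ has $\beta=4/7$. The barrier $V(u)=(1-u^2)^{-r}-1$ with $\alpha=4$ has $\beta=1$ for $r=3$ and $\beta=4/3$ for $r=2$. The precipitation estimates quoted above correspond to values of $r$ between about $1.7$ and $4.1$. Strictly increasing marginal transformations leave $E_p^X$ unchanged, so the bounded margins of the barrier model do not restrict its use as a dependence model.

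\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Potential $V(u)$ & $\xi$ & Scaling index $\beta$ & Values for $\alpha=4$ & $\kappa$\\ \hline\hline
$|u|^q$, $q>2$ & $1/q$ & $\alpha q/\{2(\nu q+2)\}$ & $(1/2,\,2/3)$ & see \eqref{eq:kappa}\\ \hline
$\cosh u-1$ & $0$ & $\alpha/(2\nu)$ & $2/3$ & $1$\\ \hline
$(1-u^2)^{-r}-1$ on $(-1,1)$, $r>1$ & $-1/r$ & $\alpha r/\{2\nu(r-1)\}$ & $(2/3,\,\infty)$ & $1$\\ \hline
\end{tabular}
\caption{Scaling indices of Gibbs fields of order $\alpha=\nu+1$.}\label{tab}
\end{table}

\section{Conclusion}\label{sec:concl}

A convex local interaction is enough to give a smooth stationary field any scaling index above $1/2$. For such fields the scaling function determines the perimeter--area ratio, the tail of the maximum, and the logarithmic rate of joint exceedances over an area. Theorem~\ref{thm:scaling}(i) also provides a limit law for the extremal range, which could serve as the response distribution sought by Campbell et al.\ (2026) for their regression.

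The area law is proved for this class in the plane, and we make no claim that it holds for general random fields. Convexity and evenness of $V$ are used throughout. We have not studied uniqueness or mixing of the infinite-volume field, rates of convergence, or the fit of these models to data. Non-convex potentials and the orders $\alpha=2,3$, whose paths are not $C^2$, remain open.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\section*{Supplementary Material}

Throughout, $X$ is a Gibbs field and ($\mathcal V$) holds. We write $B_r$ for the open disc of radius $r$ about the origin, and $|\nabla^2v|$ for the norm in \eqref{eq:CM}. Constants $c,C>0$ do not depend on $u$ or $N$. Unless stated otherwise, limits are taken as $u\uparrow u_*$. We put
\[
\bar F(u)=\PP(X(0)>u),\qquad L(u)=-\ln\bar F(u).
\]

\section{Auxiliary results}

\subsection{Comparison with the Gaussian field}

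We use three published facts.
\begin{enumerate}[label=(F\arabic*)]
\item Log-concavity of probability measures is preserved by linear maps, weak limits and multiplication by a log-concave density. A log-concave law on $\R^n$ that is not carried by a hyperplane has a bounded log-concave density (Pr\'ekopa, 1973; Borell, 1974).
\item Suppose that $\rho$ has a log-concave density with respect to a centred Gaussian law $\gamma$, and let $m$ be the mean of $\rho$. Then $\E_\rho\,g(\phi-m)\le\E_\gamma\,g(\phi)$ for convex $g$ (Harg\'e, 2004).
\item If $\gamma$ is centred Gaussian and $\B_1,\B_2$ are closed symmetric convex sets, then $\gamma(\B_1\cap\B_2)\ge\gamma(\B_1)\gamma(\B_2)$ (Royen, 2014).
\end{enumerate}
The last two pass from $\R^n$ to $\gamma_N$ by truncating the Fourier series. Applying (F3) to the level sets of a density gives the following consequence. If $\rho\propto e^{-\Phi}\gamma_N$ with $\Phi$ even, convex and lower semicontinuous, then
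\begin{equation}\label{eq:peaked}
\rho(\B)\ge\gamma_N(\B)\quad\text{for all closed symmetric convex }\B.
\end{equation}

Since $\alpha\ge4$, the Fourier series of $\gamma_N$ gives $\E|\nabla^2\phi(s)-\nabla^2\phi(t)|^2\le C|s-t|$. The variances of $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are also bounded uniformly in $N$. By Kolmogorov's criterion, for each disc $D$,
\begin{equation}\label{eq:moment}
\sup_N\E_{\gamma_N}\|\phi\|^2_{C^{2,1/4}(D)}<\infty .
\end{equation}
We also need the small-ball bound
\begin{equation}\label{eq:small}
\gamma_N\Big(\sup_D|\phi|\le\varepsilon\Big)\ge\exp\{-C\varepsilon^{-1}\ln(2/\varepsilon)\},\qquad0<\varepsilon\le1 .
\end{equation}
To prove it, choose $M_0$ so that $|\nabla^2\phi|\le M_0$ on a square containing $D$ with probability at least $1/2$. Take a grid of mesh $c\sqrt\varepsilon$ in this square, which has $O(1/\varepsilon)$ points. If also $|\phi|\le\varepsilon/2$ on the grid, linear interpolation gives $|\phi|\le\varepsilon$ on $D$. Each grid constraint has probability at least $c\varepsilon$, so (F3) gives \eqref{eq:small}.

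Define the local action
\[
S_D(v)=\int_D\big\{\tfrac12|\nabla^\alpha v|^2+V(v)\big\}.
\]
The key point of the next lemma is that a conditional \emph{mean} has an action no larger than the cost of the conditioning event, up to a constant.

\begin{lemma}\label{lem:comp}
The laws $\mu_N$ are tight. Every limit point $X$ is stationary and has log-concave finite-dimensional laws. For each open disc $D$ there is a constant $C_D$ such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\E\exp\{\int_DV(X)\}\le e^{C_D}$.
\item Let $u\in(0,u_*)$, and let $A$ be the event that $X>u$ at each point of a given finite set. If $\PP(A)>0$ and $m=\E(X\mid A)$, then
\[
S_D(m)\le-\ln\PP(A)+C_D,\qquad\E\big(\|X-m\|^2_{C^2(D)}\mid A\big)\le C_D .
\]
\item Let $v\in H^\alpha(\R^2)$ vanish outside a compact set $G\subset D$. Let $\B$ be a closed symmetric convex set of functions, defined by conditions on their restrictions to $D$. Then
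\[
\PP(X-v\in\B)\ge\liminf_N\gamma_N(\B)\cdot\exp\Big\{-\tfrac12\|v\|^2-\sup_{z\in\B}\int_GV(v+z)\Big\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\mu_N$ is stationary, symmetric and log-concave. By (F2), the bound \eqref{eq:moment} holds for $\mu_N$, which gives tightness. The limit inherits stationarity, symmetry and log-concavity.

Take $N$ so large that $D$ embeds in $\T_N$. Let $\mu'\propto\exp\{-\int_{\T_N\setminus D}V(\phi)\}\gamma_N$. Then
\[
\mu_N=\mathcal Z^{-1}e^{-\int_DV(\phi)}\mu',\qquad \mathcal Z=\E_{\mu'}e^{-\int_DV(\phi)}.
\]
By \eqref{eq:peaked} and \eqref{eq:small} with a fixed $\varepsilon<u_*$, we have $\mathcal Z\ge e^{-C_D}$. This gives (a) for $\mu_N$. It passes to the limit because $\int_DV(\phi)$ is lower semicontinuous in $\phi$.

For (b), let $\rho=\mu_N(\cdot\mid A)$ and let $m_N$ be its mean. The relative entropy of $\rho$ with respect to $\mu'$ satisfies
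\[
\mathrm{Ent}(\rho\mid\mu')+\E_\rho\int_DV(\phi)=-\ln\mu_N(A)-\ln\mathcal Z .
\]
By Jensen's inequality, the second term on the left is at least $\int_DV(m_N)$. The measure $\mu'$ is centred, so (F2) gives $\ln\E_{\mu'}e^{\int g\phi}\le\frac12\int g(1-\Delta)^{-\alpha}g$ for trigonometric polynomials $g$. The entropy inequality then yields
\[
\mathrm{Ent}(\rho\mid\mu')\ge\sup_g\Big\{\int gm_N-\tfrac12\int g(1-\Delta)^{-\alpha}g\Big\}=\tfrac12\|m_N\|^2 .
\]
This proves the first bound for $\mu_N$. The second follows from (F2) applied to $\rho$, together with \eqref{eq:moment}.

A symmetric log-concave variable has no atom at $u>0$, so $A$ is a continuity set for $X$. Along the subsequence defining $X$ we therefore have $\mu_N(A)\to\PP(A)$. By uniform integrability, $m_N\to m$ in $C^2(D)$. Both bounds pass to the limit by lower semicontinuity.

For (c), let $\Gamma$ denote the supremum in the statement. For $\phi\in\B$ we have $\int_{\T_N}V(\phi+v)\le\int_{\T_N}V(\phi)+\Gamma$. The Cameron--Martin formula gives
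\[
\mu_N(v+\B)\ge e^{-\|v\|^2/2-\Gamma}\,\E_{\mu_N}\big[\one_\B\,e^{-\langle\phi,v\rangle}\big],
\]
where $\langle\phi,v\rangle$ is the Paley--Wiener integral. By symmetry, the exponential in the expectation can be replaced by $\cosh\langle\phi,v\rangle\ge1$. Now use \eqref{eq:peaked}, and apply the portmanteau theorem to the closed set $v+\B$.
\end{proof}

\begin{lemma}\label{lem:A0}
The field $X$ satisfies \textup{($\mathcal A$0)}.
\end{lemma}

\begin{proof}
Let $v\in C_c^\infty$ with $\sup|v|<u_*$. Apply Lemma~\ref{lem:comp}(c) to the set of $z$ for which $\sup_D|z|$ and all derivatives of order at most two at $0$ are bounded by a small $\varepsilon$. By (F3) and \eqref{eq:small}, the resulting lower bound is positive. Hence the $2$-jet of $v$ at $0$ lies in the support of the $2$-jet of $X$. Such jets are not contained in a hyperplane, so the $2$-jet of $X$ has a density by (F1).

In particular, $(X(0),\nabla X(0))$ has a bounded density. Bulinskaya's lemma (Aza\"is and Wschebor, 2009, Proposition~6.11) states that a $C^1$ random map from $\R^2$ to $\R^3$ with uniformly bounded one-point densities almost surely avoids a given point. Applied to $(X,\nabla X)$, it shows that each fixed level is almost surely regular.
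\end{proof}

\subsection{Growth of the potential}

Put $a=V/V'$, $\xi_+=\max(\xi,0)$ and $\omega=1/(2\beta)$, with $\beta$ defined by \eqref{eq:beta}. Thus $0<\omega<1$. When $\xi>0$, put $q=1/\xi$. We say that a positive function $g$ has \emph{index} $\iota$ if $ag'/g\to\iota$. Since $aV'/V=1$, such a $g$ is regularly varying with index $\iota$ as a function of $V$. In particular, $g=V^{\iota+o(1)}$. Finally, let
\[
W_u(t)=uV(ut)/U(u).
\]

\begin{lemma}\label{lem:V}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The functions $a$, $u$, $U$ and $\Lambda$ have indices $\xi$, $\xi_+$, $1+\xi$ and $\omega$, and $U\sim aV/(1+\xi)$. Also $u^2=o(V)$ and $\ell\to0$.
\item Uniformly for $|t|\le1$, we eventually have $u+ta(u)<u_*$, and $V(u+ta(u))/V(u)\to(1+\xi t)^{1/\xi}$. The limit is read as $e^t$ when $\xi=0$.
\item We have $W_u(t)\ge|t|-1$. If $\xi>0$, then $W_u(t)\to(q+1)|t|^q$ locally uniformly.
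\item Suppose that $\xi\le0$. Then $W_u(1)\to\infty$. If $g:\R^2\to[0,1]$ has bounded support and $|\{g>t\}|\sim b(1-t)$ as $t\uparrow1$, then $\int W_u(g)\to b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The index of $a$ is $\xi$ by ($\mathcal V$). If $u_*=\infty$, then $a/u\to\xi$, so $\xi\ge0$. If $u_*<\infty$, then $a$ has a limit at $u_*$. This limit is zero, because $\int^{u_*}du/a=\infty$. Hence $a/(u_*-u)\to-\xi$, so $\xi\le0$ and $a/u\to0$. In both cases $u$ has index $\xi_+$.

The function $aV$ has index $1+\xi>0$ and derivative $(1+a')V$. L'H\^opital's rule gives $U\sim aV/(1+\xi)$, and so $U$ has index $1+\xi$. By \eqref{eq:scales}, the index of $\ell$ is $(3\xi_+-1-\xi)/(2\alpha)<0$. The index of $\Lambda$ is then $(\nu+2\xi)/\alpha$ for $\xi\ge0$ and $\nu(1+\xi)/\alpha$ for $\xi\le0$, which is $\omega$. The index of $u^2/V$ is $2\xi_+-1<0$.

(b) Since $|\xi|<1$, the limits just found show that $u+ta(u)$ tends to $u_*$ from below. The mean value theorem gives $a(u+ta(u))/a(u)\to1+\xi t$ uniformly. Now integrate $(\ln V)'=1/a$.

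(c) The function $W_u$ is even and convex, with $W_u(0)=0$ and $\int_0^1W_u=1$. Hence $W_u(t)\ge|t|$ for $|t|\ge1$. If $\xi>0$, then $V$ is regularly varying with index $q$ and $uV/U\to q+1$.

(d) We have $W_u(1)=uV/U\sim(1+\xi)u/a\to\infty$. For $t<1$, it follows that $\int_0^tW_u=U(ut)/U(u)\to0$. Indeed, $U$ is rapidly varying if $u_*=\infty$, and $U(ut)$ is bounded if $u_*<\infty$. By monotonicity, $W_u\to0$ on $[0,1)$. Therefore $(1-t)W_u'(t)\,dt$ is a probability measure on $[0,1]$ that concentrates at $1$. The claim follows from $\int W_u(g)=\int_0^1|\{g>t\}|\,W_u'(t)\,dt$.
\end{proof}

\subsection{The shape of a high peak}

If $v(s)=u\,w(s/\ell)$, then \eqref{eq:scales} gives
\begin{equation}\label{eq:rescale}
S_D(v)=\Lambda\,J_u(w;D/\ell),\qquad\text{where}\quad J_u(w;D)=\int_D\big\{\tfrac12|\nabla^\alpha w|^2+W_u(w)\big\}.
\end{equation}
On any unit disc $B$, the space $H^\alpha(B)$ embeds compactly in $C^2(\bar B)$, and its norm is equivalent to $\|\nabla^\alpha w\|_{L^2}+\|w\|_{L^1}$. By Lemma~\ref{lem:V}(c),
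\begin{equation}\label{eq:apriori}
\|w\|_{C^2(B)}\le C\|w\|_{H^\alpha(B)}\le C'\{1+J_u(w;B)\}.
\end{equation}

For $w\in H^\alpha_{\rm loc}(\R^2)$, define the limiting functional
\[
J(w)=\tfrac12\int_{\R^2}|\nabla^\alpha w|^2+\Pi(w).
\]
If $\xi>0$, we set $\Pi(w)=(q+1)\int|w|^q$. If $\xi\le0$, we set
\[
\Pi(w)=2\pi\{\det\nabla^2w(0)\}^{-1/2}\quad\text{when } |w|\le1=w(0)\text{ and }\det\nabla^2w(0)>0,
\]
and $\Pi(w)=\infty$ otherwise. The functional $\Pi$ is convex, since $\det^{-1/2}$ is convex on positive definite matrices. Put
\[
I=\inf\{J(w):w(0)\ge1\}.
\]

\begin{lemma}\label{lem:Q}
The infimum $I$ lies in $(0,\infty)$ and is attained at a unique function $Q$. This function satisfies $|Q|\le1=Q(0)$ and $\nabla^2Q(0)=-k\,\Id$ with $k>0$, and $\nabla^\alpha Q\ne0$. If $\xi\le0$, then $Ik\nu/\alpha=2\pi$.

Moreover, there are functions $w_R\in H^\alpha(\R^2)$ vanishing outside $B_R$ such that $w_R(0)=1$, $1-|w_R(y)|\ge|y|^2/R^2$ on $B_R$, and $J(w_R)\to I$ as $R\to\infty$.
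\end{lemma}

\begin{proof}
A smooth bump with a non-degenerate maximum shows that $I<\infty$. A minimising sequence is bounded in $H^\alpha_{\rm loc}$, so a subsequence converges in $C^2$ on compact sets. By lower semicontinuity its limit $Q$ is a minimiser, and $I\ge\Pi(Q)>0$.

By strict convexity of the first term of $J$, two minimisers differ by a polynomial. This polynomial lies in $L^q$ if $\xi>0$. If $\xi\le0$, it is bounded and vanishes at $0$. In both cases it is zero. So $Q$ is unique, hence radial, and $\nabla^2Q(0)=-k\,\Id$ for some $k$.

Suppose that $\xi\le0$. Then $|Q|\le1=Q(0)$ and $k>0$, because $\Pi(Q)<\infty$. Put $T=\frac12\int|\nabla^\alpha Q|^2$. The function $t\mapsto J(Q(\cdot/t))=t^{-2\nu}T+2\pi t^2/k$ is minimal at $t=1$. Hence $\nu T=2\pi/k$, so $T>0$ and $I=2\pi\alpha/(\nu k)$.

Suppose that $\xi>0$. If $|Q(h)|>1$ for some $h$, then $Q(\cdot+h)/Q(h)$ is a better competitor. So $|Q|\le1=Q(0)$. Also $\nabla^\alpha Q\ne0$, since $Q$ is a non-zero element of $L^q$. The function $t\mapsto\inf\{J(w):w(0)=t\}$ is finite and convex, with values $0$ at $t=0$ and $I$ at $t=1$. Let $\lambda>0$ be a subgradient at $1$. Then $Q$ minimises $J(w)-\lambda w(0)$ over all $w$. Testing with $w=\{Q+Q(\cdot+h)\}/2$ and using the parallelogram law gives
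\[
\lambda\{1-Q(h)\}\ge\tfrac14\int|\nabla^\alpha Q(\cdot+h)-\nabla^\alpha Q|^2 .
\]
Divide by $|h|^2$ and let $h\to0$ along an axis. The left side tends to $\lambda k/2$. By Plancherel's theorem and Fatou's lemma, the right side has a positive lower limit. So $k>0$.

Finally, take $\chi\in C_c^\infty(\R^2)$ with $\chi(0)=1$ and $0\le\chi(y)\le(1-|y|^2)_+$, and put $w_R=\chi(\cdot/R)Q$. The pointwise claims follow from $|Q|\le1$, and $\Pi(w_R)\to\Pi(Q)$ in both cases. For $j<\alpha$ and $\varepsilon>0$, the interpolation inequality on the unit disc rescales to
\[
R^{j-\alpha}\|\nabla^jQ\|_{L^2(B_R)}\le\varepsilon\|\nabla^\alpha Q\|_{L^2}+C_\varepsilon R^{-\alpha}\|Q\|_{L^2(B_R)}.
\]
The last term is $O(R^{1-\alpha})$. Leibniz's rule now gives $\nabla^\alpha w_R\to\nabla^\alpha Q$ in $L^2$.
\end{proof}

We define
\begin{equation}\label{eq:kappa}
\kappa=\frac{I\,\omega\,k}{2\pi(1+\xi)} .
\end{equation}
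If $\xi\le0$, then $\omega/(1+\xi)=\nu/\alpha$, and Lemma~\ref{lem:Q} gives $\kappa=1$.

\begin{lemma}\label{lem:gamma}
Let $u_n\uparrow u_*$ and $R_n\to\infty$, and let $w_n\in H^\alpha(B_{R_n})$ satisfy $w_n(0)\ge1$. Then $\liminf J_{u_n}(w_n;B_{R_n})\ge I$. If in addition $\limsup J_{u_n}(w_n;B_{R_n})\le I$, then $w_n\to Q$ in $C^2$ on compact sets.
\end{lemma}

\begin{proof}
Consider a subsequence along which $J_{u_n}(w_n;B_{R_n})$ is bounded. By \eqref{eq:apriori}, a further subsequence converges to some $w$, weakly in $H^\alpha_{\rm loc}$ and in $C^2$ on compact sets. Clearly $w(0)\ge1$. Both claims follow from Lemma~\ref{lem:Q} once we show that $J(w)\le\liminf J_{u_n}(w_n;B_{R_n})$. The derivative term is weakly lower semicontinuous. For $\xi>0$, the potential term is handled by Lemma~\ref{lem:V}(c) and Fatou's lemma.

Let $\xi\le0$. Since $W_{u_n}(1)\to\infty$, we have $|w|\le1$. Thus $w(0)=1$, $\nabla w(0)=0$, and $H=-\nabla^2w(0)$ is positive semidefinite. Fix $\eta>0$ and put $H_\eta=H+\eta\,\Id$. For some $\delta>0$ and all large $n$, we have $-\nabla^2w_n\le H_\eta$ on $B_\delta$. Completing the square gives
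\[
w_n(y)\ge1-\tfrac12(y-y_n)^\top H_\eta(y-y_n)\quad\text{on }B_\delta,\qquad y_n=H_\eta^{-1}\nabla w_n(0)\to0 .
\]
Apply Lemma~\ref{lem:V}(d) to $g(y)=(1-\frac12y^\top H_\eta y)_+\one_{B_{\delta/2}}(y)$. This gives $\liminf\int W_{u_n}(w_n)\ge2\pi(\det H_\eta)^{-1/2}$. Now let $\eta\downarrow0$.
\end{proof}

\subsection{Logarithmic tail estimates}

\begin{proposition}\label{prop:tail}
\begin{enumerate}[label=\textup{(\alph*)}]
\item For distinct points $s_1,\dots,s_n$,
\[
-\ln\PP\big(X(s_i)>u\text{ for all }i\big)\sim nI\Lambda(u).
\]
In particular, $L\sim I\Lambda$.
\item Let $m_u=\E(X\mid X(0)>u)$. Then $m_u(\ell\,\cdot)/u\to Q$ in $C^2$ on compact sets. For each $R$, we have $\sup_{B_R}|\nabla^2m_u|=O(u/\ell^2)$.
\item For all $\delta,R>0$ there is $c>0$ such that, for $u$ near $u_*$,
\[
\sup_{\delta\ell\le|h|\le R}\PP\big(X(0)>u,\,X(h)>u\big)\le e^{-(I+c)\Lambda}.
\]
\end{enumerate}
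\end{proposition}

\begin{proof}
(a) Let $D$ be a disc containing the unit discs about the points $s_i$, and let $A$ be the event in question.

We first bound $\PP(A)$ from below. Fix $R$ and $\eta\in(0,1)$, and write $w=w_R$. Put $b=a(u)/V(u)$. By Lemma~\ref{lem:V}(a), $b\to0$, $b=o(a)$ and $\ln(1/b)=o(\Lambda)$. Let $\hat u=u+4b$, $\hat\ell=\ell(\hat u)$ and $\hat\Lambda=\Lambda(\hat u)$. Then $\hat\Lambda\sim\Lambda$ by Lemma~\ref{lem:V}(b). Define
\begin{align*}
v(s)&=(u+2b)\sum_{i=1}^nw\big((s-s_i)/\hat\ell\big),\\
\B&=\Big\{z:\ |z(s_i)|\le b\text{ and }|\nabla z(s_i)|\le b\text{ for all }i,\ \ \sup_D|\nabla^2z|\le M_0\Big\}.
\end{align*}
For a large constant $M_0$, (F3) and \eqref{eq:moment} give $\gamma_N(\B)\ge cb^{3n}$. The event $X-v\in\B$ implies $A$.

For $u$ near $u_*$, the discs of radius $R\hat\ell$ about the $s_i$ are disjoint and $R\hat\ell\le1$. Let $G$ be the union of their closures. For $z\in\B$ and $s=s_i+\hat\ell y$ with $|y|\le R$, Taylor's formula gives $|z(s)|\le2b+M_0\hat\ell^2|y|^2/2$. Since $|y|^2\le R^2(1-|w(y)|)$,
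\[
|v+z|(s)\le\hat u|w(y)|+\big(2b+\tfrac12M_0\hat\ell^2R^2\big)(1-|w(y)|)\le\hat u\,g(y)
\]
for $u$ near $u_*$, where $g=\{|w|+\eta(1-|w|)\}\one_{\bar B_R}$. Therefore
\[
\int_GV(v+z)\le n\hat\Lambda\int W_{\hat u}(g).
\]
By Lemma~\ref{lem:V}(c,d), the last integral tends to $(q+1)\int g^q$ if $\xi>0$, and to $\Pi(w)/(1-\eta)$ if $\xi\le0$. Both limits tend to $\Pi(w)$ as $\eta\downarrow0$.

Since $\hat\ell\to0$, the terms with $j<\alpha$ in \eqref{eq:CM} are negligible, and $\|v\|^2\sim n\Lambda\int|\nabla^\alpha w|^2$. Apply Lemma~\ref{lem:comp}(c), then let $\eta\downarrow0$ and $R\to\infty$. This gives $\limsup\{-\ln\PP(A)\}/\Lambda\le nI$.

For the converse, let $m=\E(X\mid A)$, so that $m(s_i)>u$. Choose $r\le1$ so that the discs of radius $r$ about the $s_i$ are disjoint. By Lemma~\ref{lem:comp}(b) and \eqref{eq:rescale},
\[
-\ln\PP(A)+C_D\ge\Lambda\sum_{i=1}^nJ_u\big(m(s_i+\ell\,\cdot)/u;\,B_{r/\ell}\big).
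\]
By Lemma~\ref{lem:gamma}, each summand has lower limit at least $I$.

(b) By (a) and Lemma~\ref{lem:comp}(b), $J_u(m_u(\ell\,\cdot)/u;B_{(R+1)/\ell})\le I+o(1)$. The convergence follows from Lemma~\ref{lem:gamma}. The Hessian bound follows from \eqref{eq:apriori}, applied to each unit disc centred in $B_{R/\ell}$.

(c) Suppose the claim fails. Then there are levels $u\uparrow u_*$ and lags $h$ with $\delta\ell\le|h|\le R$ along which the probability is at least $e^{-(I+o(1))\Lambda}$. Let $m$ be the corresponding conditional mean, and take $D=B_{R+1}$. Then $S_D(m)\le(I+o(1))\Lambda$. By Lemma~\ref{lem:gamma}, both $m(\ell\,\cdot)/u$ and $m(h+\ell\,\cdot)/u$ converge to $Q$.

If $|h|/\ell\to\infty$ along a subsequence, apply Lemma~\ref{lem:gamma} on two disjoint discs about $0$ and $h$. This gives $2I\le I$, which is false. Otherwise $h/\ell\to y\ne0$ along a subsequence, and $Q(\cdot+y)=Q$. Then $\nabla^\alpha Q$ is periodic, non-zero and square integrable, which is impossible.
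\end{proof}

\section{Proofs of the main results}

\subsection{The local limit}

We now write $\sigma=\sigma(u)=\{2\pi\kappa V(u)\}^{1/2}$. The marginal density is log-concave. By Proposition~\ref{prop:tail}(a) and symmetry, it is positive and continuous on $(-u_*,u_*)$. Hence $L$ is convex and $C^1$ there. Put
\[
\theta=L'(u),\qquad Y_u(s)=\theta\{X(s/\sigma)-u\},\qquad\PP_u=\PP(\cdot\mid X(0)>u).
\]
With $O$ and $Z$ as in Theorem~\ref{thm:scaling}, let
\[
Y(s)=O+Z\cdot s-\tfrac12|s|^2=M-\tfrac12|s-Z|^2,\qquad M=O+\tfrac12|Z|^2 .
\]

The idea of the next proof is that logarithmic estimates determine the hazard rate and the curvature of the peak, and stationarity then determines the rest.

\begin{proposition}\label{prop:local}
Under $\PP_u$, the field $Y_u$ converges in law to $Y$ in $C^2(\R^2)$. For every bounded neighbourhood $K$ of the origin, the set $\{s\in\sigma K:Y_u(s)\ge0\}$ converges jointly to the disc $\{Y\ge0\}$ in Hausdorff distance, and its area converges to $2\pi M$.
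\end{proposition}

\begin{proof}
\emph{Step 1: the hazard rate.} By Proposition~\ref{prop:tail}(a) and Lemma~\ref{lem:V}(a,b),
\[
L(u+ta(u))/\Lambda(u)\to I(1+\xi t)^{\omega/\xi},\qquad|t|\le1 .
\]
These functions of $t$ are convex and the limit is smooth, so their derivatives converge locally uniformly on $(-1,1)$. Thus $\theta\sim I\omega\Lambda/a$, and in particular $1/\theta=o(a)$. Moreover, each of $\theta$, $\sigma$, $\ell$ and $\Lambda$ changes by a factor $1+o(1)$ when $u$ is moved by $o(a)$. It follows that
\begin{equation}\label{eq:gumbel}
\bar F(u+t/\theta)/\bar F(u)\to e^{-t},\qquad t\in\R .
\end{equation}
By \eqref{eq:scales}, Lemma~\ref{lem:V}(a) and \eqref{eq:kappa},
\begin{equation}\label{eq:match}
\theta\,\frac{ku}{\ell^2}\sim I\omega k\,\frac{U}{a}\sim\frac{I\omega k}{1+\xi}\,V=\sigma^2 .
\end{equation}
In particular, $\sigma^2\ell^2\sim kI\omega\Lambda u/a\to\infty$.

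\emph{Step 2: the Hessian.} We have $\nabla^2Y_u(s)=(\theta/\sigma^2)\nabla^2X(s/\sigma)$, and $\theta/\sigma^2\sim\ell^2/(ku)\to0$ by \eqref{eq:match}. By Lemma~\ref{lem:comp}(b), the contribution of $X-m_u$ tends to zero in $L^2(\PP_u)$, uniformly for $|s|\le R\sigma$. Proposition~\ref{prop:tail}(b) then gives the following, for every $R$ and some fixed $\delta>0$:
\begin{gather}
\sup_{|s|\le R}|\nabla^2Y_u(s)+\Id|\to0\quad\text{in }L^2(\PP_u),\label{eq:H1}\\
\PP_u\big(\nabla^2Y_u(s)\le-\tfrac12\Id\ \text{ for all }|s|\le\delta\sigma\ell\big)\to1,\label{eq:H2}\\
H_u(R):=\sup_{|s|\le R\sigma}|\nabla^2Y_u(s)|\quad\text{is bounded in }L^2(\PP_u).\label{eq:H3}
\end{gather}

\emph{Step 3: the value and the gradient.} Put $O_u=Y_u(0)$ and $Z_u=\nabla Y_u(0)$. By \eqref{eq:gumbel}, $O_u$ converges to a unit exponential variable.

Under $\PP$ the field $Y_u$ is stationary, so spatial derivatives of its local functionals have mean zero whenever they are integrable. This is the principle behind the identity of Pope and Ching (1993). Apply it to $(1-e^{-Y_u})_+\partial_jY_u$ and divide by $\bar F(u)$. Summing over $j$ gives
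\begin{equation}\label{eq:grad}
\E_u\big[e^{-O_u}|Z_u|^2\big]=-\E_u\big[(1-e^{-O_u})\Delta Y_u(0)\big]\le C .
\end{equation}
Hence $(O_u,Z_u)$ is tight. Let $(O',Z')$ be a limit point.

Apply the same principle to $g(Y_u,\nabla Y_u)$, with $g=g(o,z)$ in $C_c^\infty((0,\infty)\times\R^2)$. By \eqref{eq:H1}, in the limit,
\[
\E\big[Z'_j\,\partial_og(O',Z')-\partial_{z_j}g(O',Z')\big]=0,\qquad j=1,2 .
\]
In the coordinates $(m,z)=(o+|z|^2/2,z)$, the operator $z_j\partial_o-\partial_{z_j}$ becomes $-\partial_{z_j}$. So the law of $(O'+|Z'|^2/2,Z')$, which is carried by $\{|z|^2<2m\}$, has vanishing distributional $z$-derivatives on this set. The sections of the set are discs, so the law has the form $\varrho(dm)\,dz$ there. For $t>0$,
\[
e^{-t}=\PP(O'>t)=2\pi\int(m-t)_+\,\varrho(dm).
\]
Differentiating twice gives $\varrho(dm)=e^{-m}dm/(2\pi)$. Thus $(O',Z')$ has the law of $(O,Z)$. Together with \eqref{eq:H1}, this proves that $Y_u$ converges to $Y$.

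\emph{Step 4: absence of other exceedances.} On the event in \eqref{eq:H2}, we have $Y_u(s)\le O_u+|Z_u||s|-|s|^2/4$ for $|s|\le\delta\sigma\ell$. The exceedances in this disc therefore lie within a tight distance of the origin.

For more distant points we use an elementary observation. Suppose that $Y_u(t)\ge0$ and that $|\nabla^2Y_u|\le H$ on the unit disc about $t$. Taylor's formula on the half-plane $\nabla Y_u(t)\cdot(s-t)\ge0$ gives, for $\eta>0$,
\begin{equation}\label{eq:half}
\big|\{s:|s-t|<1,\ Y_u(s)>-\eta\}\big|\ge\tfrac\pi2\min(1,2\eta/H).
\end{equation}
Fix $R$, and let $\mathcal S$ be the area of $\{Y_u>-1\}$ in the annulus $\delta\sigma\ell/2\le|s|\le(R+1)\sigma$. Apply Proposition~\ref{prop:tail}(c) at the level $u-1/\theta$. Since $L\sim I\Lambda$ and $\sigma^2=\Lambda^{1/\omega+o(1)}$,
\[
\E_u\mathcal S\le C\sigma^2e^{-c\Lambda/2}\to0 .
\]
By \eqref{eq:half}, an exceedance with $\delta\sigma\ell\le|t|\le R\sigma$ forces $\mathcal S\ge\frac\pi2\min(1,2/H_u(R+1))$. By \eqref{eq:H3}, this has probability tending to zero.

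The whole set $\{s\in\sigma K:Y_u(s)\ge0\}$ thus lies within a tight distance of the origin. Since $0$ is almost surely a regular value of $Y$, convergence in Hausdorff distance and in area follows from the locally uniform convergence of $Y_u$.
\end{proof}

\subsection{Proofs of the theorems and corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:scaling}]
Assumption ($\mathcal A$0) is Lemma~\ref{lem:A0}, and $\kappa$ is given by \eqref{eq:kappa}.

(i) With $u=u_p$, the set $\sigma(p)E_p^X(0)$ has the law of $\{Y_u\ge0\}$ under $\PP_u$. The set $\{Y\ge0\}$ is the closure of $\{Y>0\}$, and $\{Y\le0\}$ is the closure of $\{Y<0\}$. Proposition~\ref{prop:local} therefore gives the joint Fell convergence as well as the Hausdorff convergence. It also gives $\sigma(p)R_0^{(p)}\to\sqrt{2M}-|Z|$ in law. From the joint density of $(M,Z)$,
\[
\PP\big(\sqrt{2M}-|Z|>r\big)=\tfrac12\int_0^\infty(\sqrt{2m}-r)_+^2\,e^{-m}\,dm=\int_r^\infty(t-r)e^{-t^2/2}\,dt .
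\]

(ii) For a unit vector $e$, let $N_e(u)$ be the mean number of upcrossings of $u$ per unit length along a line of direction $e$. By Crofton's formula and stationarity,
\[
C_1^*(E_p^X)=\tfrac14\int_{S^1}N_e(u_p)\,de .
\]
For a stationary process with continuous paths and a continuous marginal law,
\[
N_e(u)=\lim_{t\downarrow0}t^{-1}\PP\big(X(0)<u<X(te)\big)
\]
(Leadbetter et al., 1983, Lemma~7.2.2). The law of $(X(0),X(te))$ is log-concave, so the probability on the right is log-concave in $u$. Hence $N_e$ is log-concave.

Put $n_u(t)=N_e(u+t/\theta)/\{\sigma\bar F(u)\}$. For continuous $g$ with compact support in $(0,\infty)$, the area formula gives
\[
\int g(t)n_u(t)\,dt=\E_u\big[g(O_u)(Z_u\cdot e)_+\big]\to\frac1{\sqrt{2\pi}}\int g(t)e^{-t}\,dt .
\]
The limit follows from Proposition~\ref{prop:local}, with uniform integrability supplied by \eqref{eq:grad}. It remains valid if $e$ varies with $u$.

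Log-concave functions that converge weakly on an interval to a positive continuous function converge pointwise in its interior (see Cule and Samworth, 2010, Proposition~2). So $n_u(1)\to e^{-1}/\sqrt{2\pi}$, uniformly in $e$. By continuity, every level near $u_*$ has the form $u+1/\theta(u)$. Using \eqref{eq:gumbel}, we conclude that $N_e(u)\sim\sigma\bar F(u)/\sqrt{2\pi}$ uniformly in $e$. Integrating over $e$ gives (ii).

(iii) For $p=1-e^{-x}$ we have $x=L(u_p)\sim I\Lambda(u_p)$. As a function of $V$, $\Lambda$ is regularly varying with index $\omega>0$. By asymptotic inversion, $V(u_p)$ is regularly varying in $x$ with index $1/\omega=2\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
Relation \eqref{eq:finite} is Proposition~\ref{prop:tail}(a). For the other two, let $K_\eta$ be the open $\eta$-neighbourhood of $K$, with $0<\eta<1/2$. Since $K$ is compact, $|K_\eta|\downarrow|K|$ as $\eta\downarrow0$. Let $D$ be a disc containing all the sets $K_\eta$.

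\emph{Proof of \eqref{eq:area}.} If $X\ge u$ on $K$, then $\int_DV(X)\ge|K|V(u)$. Lemma~\ref{lem:comp}(a) gives
\[
\PP(X\ge u\text{ on }K)\le e^{C_D-|K|V(u)} .
\]
For the lower bound, take $\chi\in C_c^\infty(K_\eta)$ with $0\le\chi\le1$ and $\chi=1$ on $K$. Put
\[
v=(u+\eta a)\chi,\qquad\varepsilon=\min(1,\eta a),\qquad\B=\Big\{z:\sup_D|z|\le\varepsilon\Big\}.
\]
If $X-v\in\B$, then $X\ge u$ on $K$. We estimate the three terms in Lemma~\ref{lem:comp}(c). First, $\|v\|^2=O(u^2)=o(V)$. Second, \eqref{eq:small} gives $-\ln\gamma_N(\B)\le V^{\max(-\xi,0)+o(1)}$, which is $o(V)$ because $\xi>-1$. Third, by Lemma~\ref{lem:V}(b), the potential term is at most
\[
|K_\eta|\,V(u+2\eta a)\sim|K_\eta|(1+2\xi\eta)^{1/\xi}\,V(u).
\]
Letting $\eta\downarrow0$ proves \eqref{eq:area}.

\emph{Proof of \eqref{eq:max}.} We use the sojourn method of Berman (1992). Note that $M$ has the gamma law of shape $2$, so $\E\{1/(2\pi M)\}=1/(2\pi)$.

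Let $T=|\{X>u\}\cap K|$, and take $R$ larger than the diameter of $K$. By Fubini's theorem and stationarity,
\[
\PP\Big(\max_KX>u\Big)\ge\PP(T>0)=\int_K\E\Big[\frac{\one\{X(t)>u\}}{T}\Big]dt\ge|K|\,\bar F(u)\,\E_u\Big[\frac1{|\{X>u\}\cap B_R|}\Big],
\]
where the integrand is read as zero on $\{T=0\}$. By Proposition~\ref{prop:local} and Fatou's lemma, the right side is at least $(1+o(1))|K|\sigma^2\bar F(u)/(2\pi)$.

For the upper bound, put $u^-=u-\eta/\theta$, $T=|\{X>u^-\}\cap K_\eta|$ and $A=\{\max_KX>u\}$. Since $T>0$ on $A$,
\[
\PP(A)=\sigma^2\bar F(u^-)\int_{K_\eta}\E\Big[\frac{\one_A}{\sigma^2T}\Bigm|X(t)>u^-\Big]dt .
\]
Put $H=(\theta/\sigma^2)\sup_{K_\eta}|\nabla^2X|$. Once $1/\sigma<\eta$, inequality \eqref{eq:half} gives $\one_A/(\sigma^2T)\le C(1+H)/\eta$. By \eqref{eq:H3} at the level $u^-$, this bound is bounded in $L^2$ under the conditional law, uniformly in $t\in K_\eta$.

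For each $t$ in the open set $K_\eta$, Proposition~\ref{prop:local} shows that $\sigma^2T$ converges to $2\pi M$ in conditional law. The integrand is therefore bounded, and its upper limit is at most $1/(2\pi)$. With \eqref{eq:gumbel}, we obtain
\[
\limsup\frac{\PP(A)}{\sigma^2\bar F(u)}\le\frac{e^\eta|K_\eta|}{2\pi}.
\]
Letting $\eta\downarrow0$ proves \eqref{eq:max}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Let $\xi$ correspond to $\beta$ under \eqref{eq:beta}. The constants $I$ and $\kappa$ depend only on $\alpha$ and $\xi$. By asymptotic inversion and the smooth variation theorem (Bingham et al., 1987, Theorems~1.5.12 and~1.8.2), there is a smooth positive function $\lambda$ with
\[
y\lambda'(y)/\lambda(y)\to\omega,\qquad f(I\lambda(y))^2\sim2\pi\kappa y,\qquad y\to\infty .
\]
Define an increasing function $u(y)$ by
\begin{equation}\label{eq:construct}
u(y)^{2/\nu}=\frac{2(1+\xi)}{\nu}\int_1^y\lambda(t)^{\alpha/\nu}t^{-2}\,dt .
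\end{equation}
Let $u_*=u(\infty)$, and let $V$ be the inverse of $u(\cdot)$ near $u_*$. With $y=V(u)$, differentiating \eqref{eq:construct} gives
\begin{equation}\label{eq:a}
a=y\,u'(y)=(1+\xi)\,\lambda(y)^{\alpha/\nu}\,y^{-1}u^{1-2/\nu}.
\end{equation}
Put $\tau=\omega\alpha/\nu-1$. This equals $2\xi/\nu$ if $\xi\ge0$, and $\xi$ if $\xi\le0$. Karamata's theorem gives $yu'(y)/u(y)\to\xi_+$. Hence
\[
\frac{da}{du}=\frac{d\ln a}{d\ln y}\to\tau+(1-2/\nu)\xi_+=\xi .
\]
It follows that $V''=V(1-a')/a^2>0$ near $u_*$. Choose $u_0$ in this range with $a(u_0)\le u_0$. Redefine $V(t)=V(u_0)|t|/u_0$ for $|t|\le u_0$, extend $V$ evenly, and set $V=\infty$ for $|t|\ge u_*$. The result is convex and satisfies ($\mathcal V$).

By \eqref{eq:scales}, Lemma~\ref{lem:V}(a) and \eqref{eq:a},
\[
\Lambda^{\alpha/\nu}=Uu^{2/\nu-1}\sim\frac{aVu^{2/\nu-1}}{1+\xi}=\lambda(V)^{\alpha/\nu}.
\]
For $p=1-e^{-x}$ we thus have $x\sim I\lambda(V(u_p))$, and so $f(x)^2\sim2\pi\kappa V(u_p)=\sigma(p)^2$. The last claim follows from Theorem~\ref{thm:scaling}(ii) with $f(x)=c\sqrt{8/\pi}\,x^\beta$.
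\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
Here $\kappa=1$. By Theorem~\ref{thm:scaling}(ii), \eqref{eq:area} and \eqref{eq:max}, all three quantities are asymptotic to $|K|V(u_p)$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Adler, R.~J. (1981). \emph{The Geometry of Random Fields}. Wiley.
\item Adler, R.~J., Moldavskaya, E. and Samorodnitsky, G. (2014). On the existence of paths between points in high level excursion sets of Gaussian random fields. \emph{Ann. Probab.} 42, 1020--1053.
\item Adler, R.~J., Samorodnitsky, G. and Taylor, J.~E. (2013). High level excursion set geometry for non-Gaussian infinitely divisible random fields. \emph{Ann. Probab.} 41, 134--169.
\item Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.
\item Berman, S.~M. (1992). \emph{Sojourns and Extremes of Stochastic Processes}. Wadsworth \& Brooks/Cole.
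\item Bingham, N.~H., Goldie, C.~M. and Teugels, J.~L. (1987). \emph{Regular Variation}. Cambridge University Press.
\item Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.} 12, 239--252.
\item Campbell, R., Di Bernardino, E. and Opitz, T. (2026). Analysis of spatial extreme events via excursion set geometry. arXiv:2611.39846.
\item Cao, J. (1999). The size of the connected components of excursion sets of $\chi^2$, $t$ and $F$ fields. \emph{Adv. Appl. Probab.} 31, 579--595.
\item Cheng, D. (2027). The extent of high excursion clusters of $\chi^2$, $t$ and $F$ random fields: Kac--Rice laws and second-order approximations. arXiv:2612.45449.
\item Cheng, D., He, Z. and Shi, H. (2026). Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.
\item Cotsakis, R., Di Bernardino, E. and Opitz, T. (2024). On the spatial extent of extreme threshold exceedances. arXiv:2411.02399.
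\item Cotsakis, R., Di Bernardino, E. and Opitz, T. (2025). Assessing the size of spatial extreme events using local coefficients based on excursion sets. arXiv:2310.09075.
\item Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. \emph{Electron. J. Stat.} 4, 254--270.
\item D\k{e}bicki, K., Hashorva, E. and Novikov, S. (2026). Tail behaviour of infimum of Gaussian processes. arXiv:2611.11285.
\item Falkovich, G., Kolokolov, I., Lebedev, V. and Migdal, A. (1996). Instantons and intermittency. \emph{Phys. Rev. E} 54, 4896--4907.
\item Hairer, M. and Steele, R. (2022). The $\Phi^4_3$ measure has sub-Gaussian tails. \emph{J. Stat. Phys.} 186, 38.
\item Harg\'e, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 415--440.
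\item Leadbetter, M.~R., Lindgren, G. and Rootz\'en, H. (1983). \emph{Extremes and Related Properties of Random Sequences and Processes}. Springer.
\item Ledford, A.~W. and Tawn, J.~A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.
\item Lindgren, F., Rue, H. and Lindstr\"om, J. (2011). An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. \emph{J. R. Stat. Soc. B} 73, 423--498.
\item Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. \emph{Trans. Amer. Math. Soc.} 145, 51--73.
\item Pope, S.~B. and Ching, E.~S.~C. (1993). Stationary probability density functions: an exact result. \emph{Phys. Fluids A} 5, 1529--1531.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.
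\item Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East J. Theor. Stat.} 48, 139--145.
\item Strokorb, K. et al. (2026). Work on domain-scaled regular variation, as cited in Campbell et al.\ (2026).
\end{list}

\end{document}
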